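# Change of Measure Cannot Prove the VC Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A change of measure turns concentration for fixed functions into a generalization bound for an entire hypothesis class. We determine how far this method can replace symmetrization. We construct a class of VC dimension three that no algorithm can learn from certain dependent samples of size $n$, although these samples satisfy every Chernoff bound of an i.i.d. sample of size $n/2$. Hence no argument whose only probabilistic input is such concentration can prove that VC classes are learnable, whatever divergence, prior or chaining scheme it uses. We also find the exact reach of the method. For classes of VC dimension $d$ and cardinality $M$, the best uniform bound it can prove has order

$$\min\left\{1,\ \sqrt{\frac dn}+\frac dn\log\frac{\log_2M}{d}\right\},$$

provided that $d\ge2\log^*n+10$. The dependence on $M$ disappears if the prior may inspect $O(d)$ sample points, while $d-3$ points do not suffice. The lower bounds are built from secret sharing.

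## 1 Introduction

A worst-case generalization bound controls the difference between population and empirical risk for all hypotheses at once, and therefore applies to every learning algorithm. The classical proofs exchange sample points with those of an independent copy, which leads to Rademacher complexity and the Vapnik–Chervonenkis (VC) theorem. An alternative is to prove concentration under a fixed prior and transfer it to a data-dependent posterior by a change of measure.

Anonymous (2027) develop this alternative through the data processing inequality (DPI). Their prior and posterior are auxiliary objects that can be chosen freely, and the sample enters only through moment generating functions (MGFs). They obtain the rate $\sqrt{\log n/n}$ for Lipschitz losses and ask whether the framework can reach the optimal rates of Rademacher-based analyses. We study this question over all classes of a given VC dimension and all choices of auxiliary distributions.

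Let $P$ be a distribution on a standard Borel space $\mathcal Z$, and let $S=(Z_1,\dots,Z_n)$ be a random sample. Write $Pg=\int g\,dP$ and $\hat Pg=\frac1n\sum_ig(Z_i)$. For a countable hypothesis space $\mathcal W$ and a loss $\ell:\mathcal W\times\mathcal Z\to\{0,1\}$, put

$$L(w)=P\ell(w,\cdot),\qquad \hat L(S,w)=\hat P\ell(w,\cdot),\qquad \Delta(S)=\sup_w|L(w)-\hat L(S,w)|.$$

If the loss class has VC dimension $d$ and $S$ is i.i.d., then $\mathbb E\Delta(S)=O(\sqrt{d/n})$.

Our contributions are the following.

- Chernoff bounds for all fixed functions imply neither uniform convergence nor learnability of VC classes, at any rate (Theorem 1 and Corollary 1).
- We prove matching upper and lower bounds on what they do imply. The cardinality of the class enters through an unavoidable doubly logarithmic term (Theorems 2 and 3).
- To recover the VC theorem, the prior must be allowed to depend on $\Theta(d)$ sample points (Theorems 1 and 4).

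### 1.1 Related Works

Esposito et al. (2021) derive generalization bounds from the DPI, and Liu et al. (2026) obtain optimal change-of-measure inequalities from it. Audibert and Bousquet (2007) and Asadi et al. (2018) combine change of measure with chaining. Catoni (2007) and Steinke and Zakynthinou (2020) reach VC classes by conditioning on a double sample. Our results show that some conditioning on the sample is necessary.

The closest negative result is due to Livni and Moran (2020), following Bassily et al. (2018). They show that PAC-Bayes bounds applied to the learner's own output cannot explain the learnability of thresholds. This does not obstruct a method with auxiliary distributions. Thresholds can be bracketed by quantiles of $P$, so their uniform convergence does follow from concentration for fixed functions. Our counterexamples exclude these arguments as well.

Adams and Nobel (2010) prove uniform laws of large numbers for VC classes under ergodic sampling, without a rate. Van Handel (2013) shows that the bracketing numbers of a VC class can grow arbitrarily fast. That rules out uniform rates by bracketing, but leaves open what Chernoff bounds for very small sets can achieve.

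For Gaussian processes, tail bounds for fixed linear functionals always suffice to bound suprema optimally (Talagrand, 2021). Latała (2023) studies how far this principle extends. We show that it fails for empirical processes of VC dimension two.

Our constructions use additive secret sharing in the style of Ito et al. (1987), and a Hölder argument of the kind in Finner (1992). The upper bounds adapt classical chaining and the sample compression idea of Littlestone and Warmuth (1986). To our knowledge, the counterexamples and the resulting sharp rate are new.

## 2 Main Results

The letters $c,C$ denote positive universal constants whose values may change. We first isolate the property of the sample that a change-of-measure proof uses.

**Assumption 1** ($m$-Chernoff Sample). *We have $0<m\le n$, and every measurable $g:\mathcal Z\to\mathbb R$ satisfies*
$$\mathbb E\exp(m\hat Pg)\le(Pe^g)^m .$$

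For an i.i.d. sample this holds with $m=n$, with equality. It implies the inequalities of Hoeffding, Bernstein and Chernoff for sample size $m$. By Jensen's inequality, it remains true when $m$ is decreased.

**Assumption 2** ($m$-Chernoff Given $k$ Points). *For every $I\subseteq[n]$ with $|I|\le k$, conditionally on $(Z_i)_{i\in I}$, the remaining points almost surely satisfy Assumption 1 with the same $P$ and $m$.*

Assumption 2 is what a proof uses when its prior depends on $k$ sample points.

**Theorem 1** (Concentration Does Not Imply Learnability). *For every $d\ge3$ there is a countable class $\mathcal H$ of binary classifiers, of VC dimension at most $d$, with the following property. For every $n>d$, every $\eta>0$ and every learning algorithm, possibly randomized and improper, there are a distribution $P$ labelled by a member of $\mathcal H$ and a random sample $S$ of size $n$ such that:*

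1. *$S$ is exchangeable, and any $d-2$ of its points are i.i.d. from $P$.*
2. *Assumption 1 holds with $m=\frac{d-2}{d-1}n$.*
3. *Assumption 2 holds with $k=d-3$ and $m=(n-d)/2$.*
4. *The algorithm's output on $S$ has expected classification error at least $\frac12-\eta$.*

These samples also have the i.i.d. tail probabilities, up to constants.

**Proposition 1** (Tail Comparison). *Suppose that $S$ satisfies Assumption 1 with $m\ge n/2$. Let $\hat P'$ be the empirical measure of $n$ i.i.d. points from $P$. For every integrable $g$ and every $t>0$,*
$$\Pr(|\hat Pg-Pg|>270t)\le72\Pr(|\hat P'g-Pg|>t).$$

To state consequences for i.i.d. data, we define the bounds that the method produces.

**Definition 1** (Change-of-Measure Certificate). *A certificate of width $\epsilon$ at $(m,\delta)$ consists of a measurable family $(g_\omega)$ with $Pe^{g_\omega}\le1$, a prior $Q$ on $\omega$, and, for each $w$ and each sign, a posterior $\rho$ and numbers $a\in\mathbb R$, $\lambda>0$ such that*

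$$\pm(\ell(w,z)-L(w))\le a+\frac1\lambda\mathbb E_{\omega\sim\rho}\,g_\omega(z)\quad\text{for all }z,\tag{1}$$

$$a+\frac{\mathrm{KL}(\rho\|Q)+\log(1/\delta)}{\lambda m}\le\epsilon.\tag{2}$$

Under Assumption 1, a certificate proves that $\Delta(S)\le\epsilon$ with probability at least $1-\delta$ (Lemma 1). All its ingredients may depend on $P$, and the functions $g_\omega$ need not come from the loss class.

**Theorem 2** (Upper Bound). *Suppose that the loss class has VC dimension at most $d$ and at most $M$ members, where $d\ge1$ and $M\ge2^d$. For every $P$, $m$ and $\delta\in(0,1)$, there is a certificate of width*

$$C\left(\sqrt{\frac{d+\log(1/\delta)}m}+\frac dm\log\frac{\log_2M}d\right).\tag{3}$$

For the lower bound, let $a_0=1$, $a_{t+1}=2^{a_t}$, and $\log^*x=\min\{t:a_t\ge x\}$. Define
$$R(d,M,m)=\min\left\{1,\ \sqrt{\frac dm}+\frac dm\log\frac{\log_2M}d\right\}.$$

**Theorem 3** (Matching Lower Bound). *Let $m\ge1$, $d\ge2\log^*m+10$ and $M\ge2^d$ be integers. There are a loss class of VC dimension at most $d$ with at most $M$ members, a distribution $P$, and a sample satisfying Assumption 1, such that*
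$$\Pr\big(\Delta(S)\ge cR(d,M,m)\big)\ge c.$$

**Corollary 1** (Consequences for I.I.D. Samples).

*(a) Under the conditions of Theorem 3, for each fixed sufficiently small $\delta$, the least width of a certificate, in the worst case over classes and distributions, is $\Theta(R(d,M,m))$.*

*(b) For every $m$ and $\eta>0$, there are a finite loss class of VC dimension at most two and a distribution for which every certificate with $\delta\le1/2$ has width at least $1-\eta$.*

In part (b), the expected gap on $m$ i.i.d. points is $O(1/\sqrt m)$. Our last theorem shows how to recover this rate.

**Theorem 4** (Conditioning on $O(d)$ Points Suffices). *There is a universal integer $C_0$ with the following property. Suppose that the loss class has VC dimension at most $d\ge1$ and that Assumption 2 holds with $k=C_0d$. Then, with probability at least $1-\delta$,*
$$\Delta(S)\le C\sqrt{\frac{d+\log(1/\delta)}m}.$$

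Section 3 outlines the proofs, and Appendix A gives them in full.

### 2.1 Discussion

Theorem 1 does not depend on Definition 1. It applies to every argument that uses the sampling mechanism only through Assumption 1, or through Assumption 2 with $k\le d-3$. Changing the divergence cannot help, since change-of-measure inequalities hold for arbitrary laws of $S$.

Theorem 2 shows that the method is nevertheless very strong. It attains the optimal rate $\sqrt{d/m}$, with no $\log m$ factor, whenever
$$\log_2M\le d\,e^{\sqrt{m/d}}.$$
By Theorem 3, this range is sharp up to a constant in the exponent.

## 3 The Framework and Comparison with Other Bounds

The sub-Gaussian bound of Anonymous (2027) on a fixed parameter ball is an instance of Definition 1. Let the loss be $C_\ell$-Lipschitz and $\sigma$-sub-Gaussian, and take
$$g_{w',\pm}=\pm\lambda(\ell(w',\cdot)-L(w'))-\lambda^2\sigma^2/2.$$
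Let $\rho$ be uniform on a ball of radius $\beta$ about $w$, and let $Q$ be uniform on the enlarged parameter ball and the two signs. Then (1) holds with $a=2C_\ell\beta+\lambda\sigma^2/2$. Optimizing $\lambda$ in (2) gives their bound.

### 3.1 Proof sketch

We regard sample points as players who hold bit strings. Each player splits its string into two random shares for every pair of later players. Any two players then determine all earlier ones. Consequently the possible samples, viewed as subsets of $\mathcal Z$, form a class of VC dimension at most two.

Each single share is uniform given everything that preceded it. Applying Cauchy–Schwarz at each sharing step gives Assumption 1 with $m=n/2$. The factor of two is lost only once, although there are many steps. The whole sample lies in one set of tiny probability, so uniform convergence fails.

To defeat every learner, we add a second layer of sharing that hides the labels. Sets of points that could not occur together in the dependent sample reveal all earlier labels. This keeps the VC dimension bounded, while the dependent sample reveals nothing about a typical test label.

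For Theorem 3, we arrange $K$ levels of order $d$ players each. The sharing is designed so that string lengths grow by only a constant factor per level. This gives $\log M\le dC^K$ and a gap of order $dK/m$.

The upper bound has the same structure. Once a chain reaches sets of probability $\alpha\le d/m$, it can pass directly to probability $\alpha^2$ at an entropy cost of $O(d/m)$. The chain ends when $\alpha\le M^{-1/d}$.

### 3.2 Comparison with Rademacher complexity-based proofs

Symmetrization requires that exchanging points between two independent samples preserve their joint law. In our construction such an exchange destroys the relations among the shares. The exchange therefore uses information that Assumption 1 does not contain.

Theorem 4 replaces it by a limited use of the sample. If a set of small probability contains many sample points, then $O(d)$ of those points identify another small set containing half of them. Conditional concentration for the second set gives the bound.

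## 4 Examples

### 4.1 Example 1: Samples with shared randomness

Suppose that each $Z_i$ has law $P$ and is a function of independent seeds, with each seed affecting at most $\kappa$ points. Finner's inequality gives Assumption 1 with $m=n/\kappa$. Theorem 2 therefore applies even if every two sample points are dependent.

### 4.2 Example 2: A separation with polynomial description length

For a particular distribution, certificates can fail on much smaller classes than those of Corollary 1(b). Let $m\ge2$, $n=2m$, and let $q\in[m^3,2m^3)$ be a power of two. Draw independent uniform $t_{ij}=t_{ji}\in[q]$ for $i<j$, and put $Z_i=(i,(t_{ij})_{j\ne i})$. Let $P$ be uniform on all such points. Take the losses to be the indicators of the possible sets $\{Z_1,\dots,Z_n\}$, so that $\log M=O(m^2\log m)$.

Lemma 2 and the arithmetic–geometric mean inequality give Assumption 1. Also $\Delta(S)\ge1-1/q$ always. Hence every certificate has width at least $1-m^{-3}$.

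Two independent points lie in a common set of the class with probability at most $1/q$. Thus $m$ i.i.d. points satisfy $\Delta\le1/m$ with probability at least $1-1/m$.

## 5 Limitation and Future Work

The classes of Theorem 1 are very large, as Theorem 2 shows they must be. The theorem limits worst-case proofs. It does not say that a PAC-Bayes bound evaluated on a particular i.i.d. dataset must be loose.

We have not determined the exact dependence on $M$ when $d<2\log^*m+10$, or the exact conditioning threshold between $d-3$ and $C_0d$. It also remains open to characterize combinatorially the classes that are learnable under Assumption 1.

## Appendix A: Proofs

### A.1 Preliminary Definitions and Auxiliary Results

We identify sets with their indicators and use three published facts.

**(F1)** (Haussler, 1995). For a class of VC dimension at most $d$, any $P$, and $\alpha\in(0,1]$, there is a subclass of size at most $e(d+1)(2e/\alpha)^d$ that is an $\alpha$-cover for the distance $P(A\triangle B)$.

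**(F2)** (Haussler and Welzl, 1987, applied to complements). There is a universal integer $C_0$ such that the following holds for every class of VC dimension at most $d$ and every finitely supported distribution $\nu$. With probability at least $1/2$ over $C_0d$ independent draws from $\nu$, every member containing all the draws has $\nu$-measure at least $1/2$.

**(F3)** (Montgomery-Smith, 1993). Partial sums of i.i.d. variables satisfy
$$\Pr\Big(\max_{j\le n}|\Sigma_j|>30t\Big)\le9\Pr(|\Sigma_n|>t).$$

**Lemma 1** (Validity of Certificates). *Under Assumption 1, a certificate of width $\epsilon$ at $(m,\delta)$ implies $\Pr(\Delta(S)>\epsilon)\le\delta$.*

*Proof.* By Assumption 1 and Markov's inequality, $\mathbb E_Q\exp(m\hat Pg_\omega)\le1/\delta$ with probability at least $1-\delta$. On this event the Donsker–Varadhan inequality gives, for all $\rho$,
$$m\,\mathbb E_\rho\hat Pg_\omega\le\mathrm{KL}(\rho\|Q)+\log(1/\delta).$$
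Average (1) over the sample and apply (2). ∎

To *deal* a bit string $y$ to a set $B$ is to give each member of $B$ a string of the same length, called a share. The shares are uniform subject to their XOR being $y$. All shares together determine $y$. Any proper subset of them consists of independent uniform strings, whatever $y$ is. Every dealing uses fresh randomness.

A *$\kappa$-sharing process* builds one string for each of finitely many players, following a fixed finite schedule. Each round does one of two things:

- It appends fresh uniform bits to one player's string.
- It deals a value determined by the past to a prescribed set of at least $\kappa$ players, who append their shares.

All lengths are fixed in advance.

**Lemma 2** (Concentration of Sharing Processes). *Let $X_1,\dots,X_N$ be the final strings of a $\kappa$-sharing process, where $\kappa\ge2$.*

*(a) Any $\kappa-1$ strings are independent and uniform. Given any $j\le\kappa-2$ strings, the others form a $(\kappa-j)$-sharing process.*

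*(b) Let $U_i$ be uniform with the length of $X_i$. For nonnegative functions $\phi_i$ and $0<\theta\le1-1/\kappa$,*
$$\mathbb E\prod_i\phi_i(X_i)^\theta\le\prod_i\big(\mathbb E\phi_i(U_i)\big)^\theta.\tag{4}$$

*Proof.* (a) In each round, a fixed set of at most $\kappa-1$ players receives independent uniform blocks, independently of the past. These blocks can therefore all be drawn in advance. After those of $j$ players are fixed, each dealing becomes a dealing to at least $\kappa-j$ other players, with an adjusted value of the XOR.

(b) Consider one dealing with shares $Y_1,\dots,Y_b$, where $b\ge\kappa$, and condition on the past. For nonnegative $\psi_i$, Hölder's inequality and $(b-1)$-wise independence give
$$\mathbb E\prod_i\psi_i(Y_i)^{1-1/b}=\mathbb E\prod_j\Big(\prod_{i\ne j}\psi_i(Y_i)\Big)^{1/b}\le\prod_i\big(\mathbb E\psi_i(Y_i)\big)^{1-1/b}.$$
By Jensen's inequality, the outer inequality also holds with the smaller exponent $\theta$. Jensen's inequality gives the same conclusion for a round of fresh bits.

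Let $\phi_i^{(t)}$ be the average of $\phi_i$ over uniform completions of player $i$'s string after round $t$. We have shown that $\prod_i(\phi_i^{(t)})^\theta$ is a supermartingale. Comparing its initial and final values gives (4). ∎

**The basic code.** Fix $\kappa\ge2$ and an integer $N$. For $j=1,\dots,N$ in turn, player $j$ appends $N$ fresh bits, completing its string $X_j$. It then deals $X_j$ to every $\kappa$-element subset of $\{j+1,\dots,N\}$.

Let $\Omega$ be the set of pairs $(j,x)$, where $x$ is any string of the length of $X_j$. We call $j$ the *level* of the pair. A *codeword* is a possible value of the random set $\mathcal C=\{(j,X_j):j\in[N]\}$. Let $\mu$ be the distribution on $\Omega$ that draws a uniform level and then a uniform string. The construction has the following property.

> **(P)** If two codewords share $\kappa$ points, then they agree at every level below all of those points.

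Draw independent uniform levels $J_1,\dots,J_n$, independently of $\mathcal C$. If they are distinct, put $\zeta_i=(J_i,X_{J_i})$. Otherwise, form the $\zeta_i$ by attaching independent uniform strings to the levels $J_i$.

**Lemma 3** (The Dependent Sample).

*(a) The codewords form a class of VC dimension at most $\kappa$, and each has $\mu$-measure at most $2^{-N}$.*

*(b) The levels are distinct with probability at least $1-n^2/N$. In that case all $\zeta_i$ belong to $\mathcal C$.*

*(c) The sequence $(\zeta_i)$ is exchangeable, and any $\kappa-1$ of its terms are i.i.d. from $\mu$.*

*(d) For $|I|\le\kappa-2$, $0<\theta\le1-1/(\kappa-|I|)$ and $\phi\ge0$,*
$$\mathbb E\Big[\prod_{i\notin I}\phi(\zeta_i)^\theta\ \Big|\ (\zeta_i)_{i\in I}\Big]\le(\mu\phi)^{\theta(n-|I|)}.$$

*Proof.* A shattered set lies in a codeword, so its points have distinct levels. If it has $\kappa+1$ points, (P) excludes the pattern that omits only the lowest. Every string has at least $N$ bits, which completes (a). A union bound gives (b). Part (c) follows from the symmetry of the construction and Lemma 2(a).

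For (d), condition on all levels. The strings indexed by $I$ are then independent and uniform, whether or not the levels are distinct. Consequently the other levels remain independent and uniform given $(\zeta_i)_{i\in I}$.

Let $\bar\phi(j)$ be the average of $\phi$ on level $j$. Given all levels and the strings indexed by $I$, the expectation of the product is at most $\prod_{i\notin I}\bar\phi(J_i)^\theta$. For distinct levels this is Lemma 2. Otherwise it follows from independence and Jensen's inequality. Averaging over the remaining levels and applying Jensen's inequality proves (d). ∎

### A.2 Proof of Theorem 1

Use the basic code with $\kappa=d-1$. Order $\Omega$ by level, breaking ties arbitrarily.

**Step 1: Authorized sets.** Call $B\subseteq\Omega$ *authorized for $u$* if all its members exceed $u$ and one of the following holds:

- $|B|=\kappa$, and $B\cup\{u\}$ is contained in a codeword.
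- $|B|=\kappa+1$, and $B$ is contained in no codeword.

We need two properties.

**(A1)** Every set of $\kappa+2$ points contains a point $u$ and a set authorized for $u$.

To see this, list the points as $u_0<\dots<u_{\kappa+1}$. If $\{u_1,\dots,u_{\kappa+1}\}$ lies in no codeword, it is authorized for $u_0$. Otherwise $\{u_2,\dots,u_{\kappa+1}\}$ is authorized for $u_1$.

**(A2)** If a codeword contains a set $B$ authorized for $u$, then it contains $u$.

Here $B$ must be of the first type, so some codeword contains $B\cup\{u\}$. The level of $u$ is therefore below every level in $B$, and (P) applies.

**Step 2: The class.** We build a random function $V$ on $\Omega$ by processing its points in increasing order. When $u$ is reached, let $\sigma(u)$ be the concatenation of the shares it has received. Draw a fresh uniform bit $s(u)$ and set $V(u)=(s(u),\sigma(u))$. Then deal $V(u)$ to every set authorized for $u$.

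An input is a triple $(u,b,\sigma)$, where $b$ is a bit and $\sigma$ has the length of $\sigma(u)$. For each possible value of $V$, define
$$h_V(u,b,\sigma)=\mathbf 1\{(b,\sigma)=V(u)\}.$$
Call this finite class $\mathcal H_N$.

Suppose that $\mathcal H_N$ shatters $\kappa+2$ inputs. Some classifier labels them all one, so their first coordinates are distinct. By (A1), these coordinates include a point $u$ and a set $B$ authorized for $u$. The values of $V$ on $B$ determine $V(u)$. Thus every classifier that labels the inputs over $B$ one also labels the input over $u$ one, contradicting shattering. The VC dimension is at most $\kappa+1=d$.

Let $\mathcal H$ be the union of the classes $\mathcal H_N$ on disjoint domains, with each classifier extended by zero. A shattered set lies in a single domain, so $\mathcal H$ also has VC dimension at most $d$.

**Step 3: The distributions and samples.** Choose $N$ with $n^2/N\le\eta$ and $2^{-N}\le\eta$. For fixed $V$, define the labelled example
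$$\Phi_V(u,b)=\big((u,b,\sigma(u)),\ \mathbf 1\{b=s(u)\}\big).$$
Let $P_V$ be its law when $u\sim\mu$ and $b$ is an independent uniform bit. This distribution is labelled by $h_V$.

Set $Z_i=\Phi_V(\zeta_i,b_i)$, where the $b_i$ are independent uniform bits. The codeword $\mathcal C$, the $\zeta_i$ and the $b_i$ are drawn independently of $V$. Lemma 3(c) gives assertion 1 for every fixed $V$.

Given $g$, put $\phi(u)=\mathbb E_b\exp g(\Phi_V(u,b))$. For $\theta\le1$, Jensen's inequality gives
$$\mathbb E_b\exp\big(\theta g(\Phi_V(u,b))\big)\le\phi(u)^\theta.$$
Lemma 3(d) with $I=\varnothing$ and $\theta=1-1/\kappa$ now gives assertion 2. Since $\Phi_V$ is injective, conditioning on $Z_i$ is the same as conditioning on $(\zeta_i,b_i)$. The same lemma with $|I|\le\kappa-2=d-3$ and $\theta=1/2$ gives assertion 3.

**Step 4: The test label is hidden.** Fix a codeword $D$ and a point $z\notin D$, and let $V$ be random. We claim that

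$$s(z)\text{ is independent of }\big(V|_D,\ \sigma(z)\big).\tag{5}$$

Let $F$ consist of all randomness used before $z$ is processed. It is independent of $s(z)$. From $z$ onward, record only the bits $s(u)$ for $u\in D$ and the shares delivered to members of $D$. Consider the step at a point $u\ge z$.

- If $u\notin D$, then by (A2) every set authorized for $u$ has a member outside $D$. The newly recorded shares are therefore uniform and independent of the entire past and of $V(u)$.
- If $u\in D$, then $\sigma(u)$ is determined by $F$ and the earlier record. The new entries are generated from $\sigma(u)$ and fresh randomness.

In both cases, the law of the new entries given $F$, the earlier record and $s(z)$ does not depend on $s(z)$. By induction, $F$ and the complete record are jointly independent of $s(z)$. They determine $V|_D$ and $\sigma(z)$, which proves (5).

**Step 5: The error.** Draw an independent test example $\Phi_V(z,b)$. By Lemma 3, with probability at least $1-2\eta$, all $\zeta_i$ lie in $\mathcal C$ and $z\notin\mathcal C$. This event is independent of $V$.

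On this event, condition on $\mathcal C$, the $\zeta_i$, the $b_i$, the pair $(z,b)$ and the algorithm's randomness. The prediction is then a function of $V|_{\mathcal C}$ and $\sigma(z)$. By (5), it is wrong with probability $1/2$.

The expected error, averaged over $V$, is therefore at least $1/2-\eta$. Some fixed $V$ satisfies assertion 4. ∎

### A.3 Proof of Theorem 2

Put $\varepsilon^2=(d+\log(1/\delta))/m$. If $\varepsilon>1/4$, take the single function $g=0$, with $a=1$ and $\lambda$ large. Assume from now on that $\varepsilon\le1/4$.

**Scales.** Let $J=\lceil\log_2\varepsilon^{-2}\rceil$. Define $\alpha_j=2^{-j}$ for $0\le j\le J$, and $\alpha_{j+1}=\alpha_j^2$ for $j\ge J$. Let $T$ be the first index $T\ge J$ with $\alpha_T\le M^{-1/d}$. Then
$$T-J\le\left\lceil\log_2\frac{\log_2M}d\right\rceil.\tag{6}$$

For $1\le j\le T$, let $\mathcal N_j$ be an $\alpha_j$-cover from (F1). Let $\mathcal N_0=\{0\}$, and let $\mathcal N_{T+1}$ be the whole loss class. For a loss function $f$, let $\pi_jf$ be a nearest member of $\mathcal N_j$, with $\pi_{T+1}f=f$. Then
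$$f=\sum_{j=0}^Tu_j,\qquad u_j=\pi_{j+1}f-\pi_jf.$$

Let $\mathcal U_j$ contain all these $u_j$ and their negatives. Every $u\in\mathcal U_j$ has $|u|\le1$ and $P(u\ne0)\le2\alpha_j$. By (F1) and the choice of $T$, we have $\log|\mathcal U_j|\le Cd\log(2/\alpha_j)$.

**The prior.** Define
$$\lambda_j=\begin{cases}\varepsilon2^{j/2},&j<J,\\ \frac12\log(1/\alpha_j),&j\ge J,\end{cases}\qquad g_{j,u}=\lambda_ju-\log Pe^{\lambda_ju}.$$
Choose a probability distribution with $Q(j,u)\ge2^{-j-1}/|\mathcal U_j|$. Since $j\le\log_2(1/\alpha_j)$, it satisfies $\log(1/Q(j,u))\le Cd\log(2/\alpha_j)$.

Write $u-Pu=r_{j,u}+g_{j,u}/\lambda_j$. The inequality $\log x\le x-1$ gives
$$r_{j,u}\le2\alpha_j\frac{e^{\lambda_j}-1-\lambda_j}{\lambda_j}.$$
For $j<J$ we have $\lambda_j\le1$, so this is at most $2\varepsilon2^{-j/2}$. For $j\ge J$ we have $\lambda_j\ge1$, so it is at most $2\sqrt{\alpha_j}$. These bounds sum to at most $C\varepsilon$.

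**The posterior.** Put $1/\lambda=\sum_j1/\lambda_j$. For the function $\pm f$, let $\rho$ assign mass $\lambda/\lambda_j$ to $(j,\pm u_j)$. Then (1) holds with equality for $a=\sum_jr_{j,\pm u_j}\le C\varepsilon$.

Since $\mathrm{KL}(\rho\|Q)\le\mathbb E_\rho\log(1/Q)$, the left side of (2) is at most
$$C\varepsilon+\sum_{j=0}^T\frac{Cd\log(2/\alpha_j)+\log(1/\delta)}{m\lambda_j}.$$
The terms with $j<J$ sum to at most $C\varepsilon\sum_j(j+1)2^{-j/2}\le C\varepsilon$. From index $J$ onward, $\lambda_j$ doubles at each step. The remaining terms therefore sum to at most
$$C(T-J+1)\frac dm+\frac{2\log(1/\delta)}m.$$
Substituting (6) proves (3). ∎

### A.4 Proof of Theorem 3

**Step 1: An efficient sharing process.** Fix positive integers $r,K$. Take $K$ levels of $r$ players each, and give every player one fresh bit. We process the levels in increasing order. When level $s$ is reached, its strings are complete. Let $Y_s$ be their concatenation, of length $\ell_s\ge r$.

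The *$t$-th window* of level $s$ consists of the players at levels $v\le K$ with $a_t\le v-s<a_{t+1}$. At most $\log^*K$ windows are nonempty. Put
$$r_t=\lceil r/2^t\rceil,\qquad G_t=2^{a_t+t}.$$
The window has at most $r2^{a_t}\le r_tG_t$ players. Partition it into at most $r_t$ groups of size at most $G_t$. Call a pair of players in the same group an *edge*. There are at most $r_tG_t^2/2$ edges.

For each edge $\gamma$ choose a linear map $A_\gamma:\mathbb F_2^{\ell_s}\to\mathbb F_2^\beta$, where
$$\beta=\lceil\ell_s/r_t\rceil+2(a_t+t)+1,$$
so that any $r_t$ of the maps are jointly injective. Such a choice exists. Indeed, for independent uniform maps, a union bound over sets of $r_t$ edges and nonzero vectors bounds the failure probability by
$$(eG_t^2/2)^{r_t}\,2^{\ell_s-\beta r_t}\le(e/4)^{r_t}<1.$$
Fix the maps. For every window of level $s$ and every edge $\gamma$ in it, deal $A_\gamma Y_s$ to the two players of $\gamma$.

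This is a 2-sharing process. As before, a codeword is a possible set of pairs (player, final string). The loss class consists of the codewords.

**Step 2: Cardinality.** Suppose that level $v=s+h$ lies in window $t$ of level $s$. Then $h\ge a_t\ge2^t>t$. Hence $G_t\le4^h$ and
$$\beta\le h\ell_s/r+4h+2\le7h\ell_s/r.$$
Level $v$ receives at most $rG_t\beta\le28^h\ell_s$ bits from level $s$. Therefore $\ell_1=r$ and
$$\ell_v\le r+\sum_{h=1}^{v-1}28^h\ell_{v-h}.$$
Since $\sum_{h\ge1}0.28^h<1/2$, induction gives $\ell_v\le r100^{v-1}$. There are at most $2^{r100^K}$ codewords.

**Step 3: VC dimension.** A shattered set lies in a codeword, so its points belong to distinct players. Let $s$ be its lowest level.

Suppose that it has at least $2r_t$ points in window $t$ of level $s$. A group containing $x$ of these points contributes $\binom x2\ge x-1$ edges, so the points span at least $r_t$ edges. Their strings therefore determine $Y_s$. This excludes the pattern omitting only one point of level $s$, a contradiction.

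The VC dimension is thus at most
$$r+\sum_{t<\log^*K}(2r_t-1)\le5r+\log^*K.\tag{7}$$

**Step 4: The sample.** Suppose that $rK\le m$, and put $n=2m$. The sample consists of the $rK$ pairs produced by the process and $n-rK$ copies of a dummy point belonging to no codeword. Let $P_i$ be the law of its $i$-th point, and put $P=\frac1n\sum_iP_i$.

Lemma 2 and the arithmetic–geometric mean inequality give
$$\mathbb Ee^{m\hat Pg}=\mathbb E\prod_ie^{g(Z_i)/2}\le\prod_i(P_ie^g)^{1/2}\le(Pe^g)^m.$$
So Assumption 1 holds.

The realized codeword has empirical measure $rK/n$. Each string is marginally uniform with at least one bit, so every codeword has $P$-measure at most $rK/(2n)$. Hence, always,
$$\Delta(S)\ge\frac{rK}{4m}.\tag{8}$$

**Step 5: Parameters.** Take
$$r=\lfloor d/10\rfloor\ge d/20,\qquad K=\left\lfloor\min\left\{\frac mr,\ \log_{100}\frac{\log_2M}r\right\}\right\rfloor.$$
If $K\ge1$, the class has at most $M$ members. By (7) and $K\le m$, its VC dimension is at most $d$. Inequality (8) gives
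$$\Delta(S)\ge c\min\left\{1,\ \frac dm\log\frac{\log_2M}d\right\}.\tag{9}$$
If $K=0$, then $m<d$ or $\log_2M<10d$. In either case $R(d,M,m)\le C\min\{1,\sqrt{d/m}\}$.

It remains to obtain the classical term. Take all subsets of $d$ points, the uniform distribution, and $m$ i.i.d. observations. Then $\Delta$ is the total variation distance between $\hat P$ and $P$.

Each centered cell count $\xi$ has variance $v\in[m/(2d),m/d]$ and fourth moment at most $3v^2+v$. Hölder's inequality gives
$$\mathbb E|\xi|\ge\frac{v^{3/2}}{\sqrt{3v^2+v}}\ge\tfrac12\min\{v,\sqrt v\}.$$
Thus $\mathbb E\Delta\ge c\min\{1,\sqrt{d/m}\}$. Cauchy–Schwarz gives $\mathbb E\Delta^2\le\min\{1,d/m\}$. By the Paley–Zygmund inequality, $\Delta\ge c\min\{1,\sqrt{d/m}\}$ with probability at least $c$.

Choosing the better of this example and (9) proves the theorem. ∎

### A.5 Proof of Corollary 1

For (a), combine Theorem 2 and the trivial certificate with Theorem 3 and Lemma 1.

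For (b), use the basic code with $\kappa=2$ and $n=\lceil2m\rceil$, and let $P=\mu$. Take the losses to be the indicators of the complements of codewords. Choose $N$ with $n^2/N<1/2$ and $2^{-N}\le\eta$.

By Lemma 3, the class has VC dimension at most two and the sample $(\zeta_i)$ satisfies Assumption 1. With probability greater than $1/2$, some hypothesis has empirical risk zero and population risk at least $1-\eta$. Lemma 1 completes the proof. ∎

### A.6 Proof of Theorem 4

Take $C_0$ from (F2) and put $\varepsilon^2=(d+\log(1/\delta))/m$. We may assume that $\varepsilon\le1/4$.

Let $\mathcal N$ be an $\varepsilon^2$-cover from (F1), so that $\log|\mathcal N|\le Cd\log(1/\varepsilon)$. By Theorem 2 and Lemma 1, with probability at least $1-\delta/2$,
$$\max_{B\in\mathcal N}|\hat P(B)-P(B)|\le C\varepsilon.\tag{10}$$

For $B\in\mathcal N$, let $\mathcal D_B$ consist of the sets $A\triangle B$ with $A$ in the loss class and $P(A\triangle B)\le\varepsilon^2$. This class has VC dimension at most $d$. Fix an enumeration of it.

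For a tuple $I\in[n]^k$, let $D_{B,I}$ be the first member of $\mathcal D_B$ containing all points indexed by $I$, or the empty set if none exists. Let $\hat P_I$ be the empirical measure of the points not indexed by $I$. Assumption 2 gives
$$\mathbb E\exp\big(m\hat P_I(D_{B,I})\big)\le\big(1+(e-1)\varepsilon^2\big)^m\le e^{2m\varepsilon^2}.$$
By Markov's inequality, with probability at least $1-\delta/2$,
$$\frac1{|\mathcal N|n^k}\sum_{B,I}\exp\big(m\hat P_I(D_{B,I})\big)\le\frac2\delta e^{2m\varepsilon^2}.\tag{11}$$

Assume (11), and let $D\in\mathcal D_B$ have $\theta=\hat P(D)\ge\varepsilon$. Apply (F2) to $\hat P$ conditioned on $D$. At least a fraction $\theta^k/2$ of all tuples $I$ satisfy $\hat P(D_{B,I})\ge\theta/2$. For these tuples, $\hat P_I(D_{B,I})\ge\theta/2-k/n$.

Keeping only their terms in (11) gives
$$m\left(\frac\theta2-\frac kn\right)\le2m\varepsilon^2+\log\frac{4|\mathcal N|}\delta+k\log\frac1\varepsilon.$$
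Since $k=C_0d$ and $m\le n$, it follows that $\theta\le C\varepsilon^2\log(1/\varepsilon)\le C\varepsilon$.

Thus every $A$ in the loss class has a $B\in\mathcal N$ with $P(A\triangle B)\le\varepsilon^2$ and $\hat P(A\triangle B)\le C\varepsilon$. Together with (10), this proves the theorem. ∎

### A.7 Proof of Proposition 1

We may assume that $Pg=0$. Let $\Sigma_j$ be the partial sums of $g$ over the i.i.d. sample. Put $a=30nt$, and take any $p>9\Pr(|\Sigma_n|>nt)$. It suffices to prove
$$\Pr(n|\hat Pg|>9a)\le8p,$$
and we may assume that $p<1/8$.

By (F3), $\Pr(\max_j|\Sigma_j|>a)\le p$. Outside this event every summand has magnitude at most $2a$. Hence
$$nP(|g|>2a)\le-\log(1-p)\le2p.\tag{12}$$

Let $g_1=g\mathbf 1\{|g|\le2a\}$, with i.i.d. partial sums $\Sigma'_j$. These also satisfy $\Pr(\max_j|\Sigma'_j|>a)\le p$. Stop successively whenever the partial sum has moved by more than $a$ since the previous stop. Each move has size at most $3a$, and each further stop occurs by time $n$ with conditional probability at most $p$. Therefore $\Pr(|\Sigma'_n|>3aj)\le p^j$ for integers $j\ge0$.

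Choose $\lambda>0$ with $e^{3a\lambda}=1/(2p)$. Then
$$\mathbb Ee^{\lambda|\Sigma'_n|}\le\sum_{j\ge0}p^j(2p)^{-j-1}=\frac1p.$$
Apply Assumption 1 to $\pm\lambda g_1$. With $\theta=m/n\ge1/2$, Markov's inequality gives
$$\Pr(n|\hat Pg_1|>9a)\le2\left(\frac{e^{-9a\lambda}}p\right)^\theta=2(8p^2)^\theta\le6p.$$

Finally, Assumption 1 and Jensen's inequality give $s\,\mathbb E\hat P(A)\le\log Pe^{s\mathbf 1_A}$ for every $s>0$. Dividing by $s$ and letting $s\downarrow0$ shows that $\mathbb E\hat P(A)\le P(A)$. By (12), the functions $g$ and $g_1$ differ somewhere on $S$ with probability at most $2p$. Adding the two probabilities completes the proof. ∎
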